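\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}_{x\sim\mu}}
\DeclareMathOperator{\supp}{supp}

\title{The Landscape of Mean-field Deep ResNets:\\
A Short Proof Via the First Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training loss of a deep residual network is not convex. Lu, Ma, Lu, Lu and
Ying showed that in a mean-field limit it nevertheless has a descent direction
wherever it is positive, so that \textbf{local minimizers are global}. Their
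proof and its later versions bound the adjoint state from below, transport it to
a hidden layer, and approximate it there by a mixture of residual blocks. We give
a proof that needs none of these steps. At the \textbf{first layer}, the gradient
of the loss is a nonzero linear functional evaluated on the residual block, and a
universal family of blocks cannot lie in a half-space. The same functional shows
directly that, for homogeneous blocks, stationary points of the Wasserstein
gradient flow with separating support have zero loss. Universality is needed only
for the input distribution. For the descent theorem we assume it in the convex
form used in the original proof, and we show by an example that density of the
linear span is not enough. A variant at the last layer rules out spurious local
minimizers for ReLU blocks, without an adjoint equation.
\end{abstract}

\noindent\textbf{Key words.} Residual networks, mean-field limit, loss landscape,
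universal approximation

\smallskip
\noindent\textbf{AMS subject classifications.} 68T07, 49K15, 49Q22

\section{Introduction}

Residual networks (ResNets) \cite{he} can be trained to a very small loss by
gradient methods, although the objective is far from convex. One way to study this
is to let the depth tend to infinity, so that the network becomes an ordinary
differential equation (ODE) \cite{e,chen}. Lu, Ma, Lu, Lu and Ying \cite{lu}
describe the limit by a distribution $\rho$ of weights $\theta$ and depths $t$,
which moves the features according to
\[
\dot X_\rho(x,t)=\int f(X_\rho(x,t),\theta)\,\rho_t(d\theta).
\]
Their main theorem \cite[\S3.2]{lu} says that if the residual block $f$ is a
universal approximator, then every $\rho$ of positive loss has a descent
direction. They deduce that local minimizers have zero loss. Under homogeneity and
a support condition, they deduce the same for stationary points of the Wasserstein
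gradient flow \cite[\S3.3]{lu}.

In this work we give short proofs of these results. Most of the effort in the
existing proofs goes into building a direction that approximates the negative
gradient at a hidden layer, where the features depend on $\rho$. Two observations
make this unnecessary. First, the gradient is continuous in the depth, so it may
be examined at $t=0$, where the features are the data. Second, only a sign is in
question. If no single block were a descent direction, all blocks would lie on one
side of a hyperplane, and so would their mixtures.

\subsection{Contribution}

\begin{itemize}
\item We prove the descent theorem by a half-space argument
(Theorem~\ref{thm:descent}). Once the gradient is defined, the proof consists of
uniqueness for a linear ODE, this argument, and continuity. The descent direction
uses a single block, and its slope can be made arbitrarily steep.
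\item We prove the theorem on stationary points without going through the descent
theorem (Theorem~\ref{thm:stationary}). Both results assume universality only for
the input distribution, and neither assumes that $\rho_t$ is continuous in $t$.
\item We distinguish two meanings of universality that are used interchangeably in
\cite{lu}. A dense span suffices for stationary points. For the descent theorem it
does not (Example~\ref{ex}), and there we assume a dense convex hull, as the
original proof does.
\item We extend the statement on local minimizers to blocks that are only
Lipschitz (Theorem~\ref{thm:relu}). The preceding results do not depend on this
extension.
\end{itemize}
No result of \cite{lu} is used. In particular, we prove the gradient formula.

\subsection{Related Work}

\paragraph{Landscape of Mean-Field ResNets.}
The proof in \cite{lu} starts from a lower bound on the adjoint state in terms of
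the loss. It inverts the flow to regard the adjoint as a function of the hidden
features, and approximates that function by a mixture of blocks. It then compares
the adjoints and the feature distributions at different depths, and absorbs the
approximation error into the lower bound. The simplest earlier proof that we know
is that of Ding, Chen, Li and Wright \cite{ding}, which is also used in
\cite{ding2}. It works at one fixed depth, which saves the comparison between
depths, but it keeps the lower bound, the transport to feature space and the error
estimate. Gao et al.\ \cite{gao} adapt the approach of \cite{lu} to Transformers.
A forerunner is the theorem of Bartlett, Evans and Long \cite{bartlett} on
compositions of near-identity maps, which already uses the fact that invertible
layers cannot annihilate a nonzero residual. Local convergence rates, which we do
not address, are obtained in \cite{barboni}.

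\paragraph{Universality and Global Optimality.}
The ideas that we combine have precedents. Reading universal approximation through
linear functionals goes back to Cybenko \cite{cybenko}. Improving a network by one
neuron that correlates with the residual is the basic step for convex neural
networks \cite{bengio,bach}. Pham and Nguyen \cite{pham} use universality of the
first layer in place of convexity for three-layer mean-field networks; this is the
closest precedent for our choice of $t=0$. The use of homogeneity together with a
separating support is due to Chizat and Bach \cite{chizat}, and was brought to
ResNets in \cite{lu}. The adjoint calculation in Section~\ref{sec:adjoint} and the
needle variation in Section~\ref{sec:relu} are classical tools of optimal control
\cite{pontryagin}.

\subsection{Notations and Preliminaries}

\paragraph{Notations.}
The inputs $x\in\R^{d_1}$ have law $\mu$, and the features lie in $\R^d$. We write
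$H=L^2(\mu;\R^d)$, with inner product $\langle g,h\rangle_\mu=\Ex[g(x)^\top h(x)]$.
For a function $G$ and a signed measure $\nu$ we write
$\langle G,\nu\rangle=\int G\,d\nu$. The space $\mathcal P^2$ consists of the
probability measures with finite second moment, and $W_2$ is the quadratic
Wasserstein distance.

\paragraph{Ordinary Differential Equations.}
We use two textbook facts \cite[Appendix~C]{sontag}. Let $\kappa\ge0$ be
integrable on $[0,1]$.
\begin{itemize}
\item \emph{Existence and uniqueness.} Suppose that $F(z,t)$ is measurable in $t$
and $\kappa(t)$-Lipschitz in $z\in\R^d$, and that $|F(0,t)|\le\kappa(t)$. For each
$(z_0,t_0)$ there is exactly one absolutely continuous solution of $\dot z=F(z,t)$
on $[0,1]$ with $z(t_0)=z_0$. It is the limit of the Picard iterates.
\item \emph{Gr\"onwall's inequality.} If $z$ is absolutely continuous and
$|\dot z|\le\kappa(t)(|z|+c)$ with $c\ge0$, then
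$|z(t)|\le(|z(t_0)|+c)\exp(\int_0^1\kappa)$ for all $t,t_0\in[0,1]$.
\end{itemize}

\section{Limiting Model}

\subsection{The Continuous Model}

Let $\Omega\subset\R^n$ be a closed set of weights. Let $(Q_r)_{r>0}$ be nested
closed subsets of $\Omega$ such that each bounded subset of $\Omega$ lies in one
of them, for instance the balls of $\Omega=\R^n$. We call
$\rho\in\mathcal P^2(\Omega\times[0,1])$ \emph{admissible} if it has the form
$\rho=\rho_t(d\theta)\,dt$ and is concentrated on some $Q_r\times[0,1]$.
Admissible distributions form a convex set. The mass at depth $t$ is
$m_\rho(t)=\rho_t(\Omega)$, so that $\int_0^1m_\rho=1$.

Fix a block $f:\R^d\times\Omega\to\R^d$, a linear input map
$w_2:\R^{d_1}\to\R^d$ and a unit vector $w_1\in\R^d$. The model of \cite{lu} is
\begin{equation}\label{eq:model}
\dot X_\rho(x,t)=F_\rho(X_\rho(x,t),t),\qquad X_\rho(x,0)=w_2x,\qquad
F_\rho(z,t)=\int f(z,\theta)\,\rho_t(d\theta).
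\end{equation}
For a target function $y$, the residual and the loss are
\[
e_\rho(x)=w_1^\top X_\rho(x,1)-y(x),\qquad E(\rho)=\tfrac12\,\Ex\,e_\rho(x)^2 .
\]
The following conditions hold in the setting of \cite{lu}. They are in force
throughout Sections 2 and 3.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item (Data) The measure $\mu$ is concentrated on a ball $\{|x|\le R\}$, and $y$
is bounded and Borel. We only consider inputs in this ball.
\item (Lipschitz blocks) The function $f$ is continuous. For each $r$ there is
$L_r$ such that, for $\theta\in Q_r$, we have $|f(0,\theta)|\le L_r$ and
$f(\cdot,\theta)$ is $L_r$-Lipschitz.
\item (Smooth blocks) For $\theta\in Q_r$, the Jacobian $\nabla_zf(\cdot,\theta)$
exists and is $L_r$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{theorem}[Well-posedness]\label{thm:wp}
For admissible $\rho$, equation \eqref{eq:model} has a unique solution. It is
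continuous in $(x,t)$, and bounded uniformly over all admissible $\rho$
concentrated on a given $Q_r\times[0,1]$.
\end{theorem}

\begin{proof}
Apply existence and uniqueness with $\kappa=L_rm_\rho$, whose integral is $L_r$.
Gr\"onwall's inequality gives $|X_\rho(x,t)|\le e^{L_r}(|w_2x|+1)$ and
$|X_\rho(x,t)-X_\rho(x',t)|\le e^{L_r}|w_2(x-x')|$.
\end{proof}

\subsection{Universality of the Shallow Model}

A block placed at the first layer computes the function
\[
f_\theta(x)=f(w_2x,\theta),\qquad f_\theta\in H,
\]
which does not depend on $\rho$. We consider two conditions on these functions.
\begin{itemize}
\item[(S)] The linear span of $\{f_\theta:\theta\in\Omega\}$ is dense in $H$.
\item[(C)] The convex hull of $\{f_\theta:\theta\in\Omega\}$ is dense in $H$.
\end{itemize}
For a two-layer block $f(z,\theta)=a\,\sigma(u^\top z+b)$ with
$\theta=(a,u,b)\in\R^{2d+1}$, scalars can be absorbed into $a$, so the two
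conditions coincide. Both hold if $w_2$ is injective and $\sigma$ is continuous
and not a polynomial, because the functions $\sigma(u^\top z+b)$ then span a dense
subspace of $C(K)$ for every compact $K\subset\R^d$ \cite{leshno}.

\begin{remark}[Comparison with the hypotheses of \cite{lu}]\label{rem:hyp}
In \cite{lu} the map $w_2$ is injective: its singular values are bounded below,
and the proof inverts $x\mapsto X_\rho(x,t)$. Universality appears there in two
forms.

The proof of the descent theorem uses the following form. For any probability
measure $\hat\mu$ on the feature space, the mixtures
$\int f(\cdot,\theta)\,\hat\nu(d\theta)$ over \emph{probability} measures
$\hat\nu$ are dense in $L^2(\hat\mu;\R^d)$. Density of such mixtures is an
explicit hypothesis in \cite{ding,ding2}. A mixture lies in the closed convex hull
of the blocks, so the single case in which $\hat\mu$ is the law of $w_2x$ already
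gives (C). This form of universality forces $\Omega$ to be unbounded, so the
compactness mentioned in \cite{lu} has to be imposed on the sets $Q_r$.

The list of assumptions in \cite{lu} concerns the block $\sigma(\theta z)$,
$\theta\in\R^{d\times d}$, and asks only that the functions $\sigma(u^\top z)$
have dense span in $L^2$. The descent theorem is false under this condition alone
(Example~\ref{ex}), but the condition is enough for the theorem on stationary
points. Indeed, homogeneity gives $\sigma(0)=0$, and the matrices $\theta$ with
one nonzero row then yield (S).
\end{remark}

\section{Landscape Analysis of the Mean-Field Model}

We first define the gradient and check that it is the derivative of the loss. We
then obtain both optimality theorems from its restriction to $t=0$.

\subsection{The Gradient and the Adjoint Equation}\label{sec:adjoint}

Let $\rho$ be admissible and concentrated on $Q_r\times[0,1]$. Put
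$A(x,t)=\nabla_zF_\rho(X_\rho(x,t),t)$, so that $\|A(x,t)\|\le L_rm_\rho(t)$. The
adjoint state is the solution of the linear equation
\begin{equation}\label{eq:adjoint}
\dot p_\rho(x,t)=-A(x,t)^\top p_\rho(x,t),\qquad p_\rho(x,1)=e_\rho(x)\,w_1 .
\end{equation}
It is continuous in $t$, Borel in $x$ as a limit of Picard iterates, and bounded
by Gr\"onwall's inequality. As in \cite{lu}, the gradient is
\begin{equation}\label{eq:G}
G_\rho(\theta,t)=\frac{\delta E}{\delta\rho}(\theta,t)
:=\Ex\big[p_\rho(x,t)^\top f(X_\rho(x,t),\theta)\big].
\end{equation}
It is bounded on each $Q_{r'}\times[0,1]$. By dominated convergence, it is
continuous on $\Omega\times[0,1]$.

\begin{theorem}[Gradient formula]\label{thm:grad}
For admissible $\rho,\nu$ and $\lambda\in[0,1]$,
\[
E(\rho+\lambda(\nu-\rho))=E(\rho)+\lambda\langle G_\rho,\nu-\rho\rangle+O(\lambda^2).
\]
\end{theorem}

\begin{proof}
Write $X=X_\rho$, $Y=X_{\rho+\lambda(\nu-\rho)}$, $D=Y-X$, $V=F_\nu-F_\rho$ and
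$m=m_\rho+m_\nu$. The implied constants below do not depend on $x$, $t$ or
$\lambda$. We have $D(x,0)=0$ and
\[
\dot D=F_\rho(Y,t)-F_\rho(X,t)+\lambda V(Y,t).
\]
Since $Y$ is bounded, $|\dot D|\le Cm(t)(|D|+\lambda)$, and Gr\"onwall's
inequality gives $D=O(\lambda)$. Both $\nabla_zF_\rho$ and $V$ are
$O(m(t))$-Lipschitz in $z$, so $\dot D=AD+\lambda V(X,t)+O(\lambda^2m(t))$.
Together with \eqref{eq:adjoint}, this gives
\[
\frac{d}{dt}\big(p_\rho^\top D\big)=\lambda\,p_\rho^\top V(X,t)+O(\lambda^2m(t)).
\]
Integrating over $t$ and $x$, we get
$\Ex[e_\rho(x)\,w_1^\top D(x,1)]=\lambda\langle G_\rho,\nu-\rho\rangle+O(\lambda^2)$.
The change in the loss equals the left side plus
$\frac12\Ex(w_1^\top D(x,1))^2=O(\lambda^2)$.
\end{proof}

\subsection{Landscape Analysis}

The case $M=0$ of the next statement is the main theorem of \cite{lu}.

\begin{theorem}[Descent direction]\label{thm:descent}
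Assume \textup{(C)}, and let $\rho$ be admissible with $E(\rho)>0$. For every
$M\ge0$ there is an admissible $\nu$ such that
\[
\Big\langle\frac{\delta E}{\delta\rho},\,\rho-\nu\Big\rangle>M .
\]
\end{theorem}

We need one fact about the network.

\begin{lemma}[First layer]\label{lem:first}
Let $q=p_\rho(\cdot,0)\in H$. Then
$G_\rho(\theta,0)=\langle q,f_\theta\rangle_\mu$ for all $\theta\in\Omega$, and
$q=0$ only if $E(\rho)=0$.
\end{lemma}

\begin{proof}
The identity is \eqref{eq:G} at $t=0$. By uniqueness, a solution of the linear
equation \eqref{eq:adjoint} that vanishes at $t=0$ also vanishes at $t=1$. Hence
$q(x)=0$ implies $e_\rho(x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Put $c=\langle G_\rho,\rho\rangle-M$. Since $q\ne0$, the half-space
\[
\{h\in H:\langle q,h\rangle_\mu\ge c\}
\]
is a closed convex proper subset of $H$. By (C) it misses some $f_{\theta_0}$,
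which means that $G_\rho(\theta_0,0)<c$. By continuity, $G_\rho<c$ on a
neighborhood $U$ of $(\theta_0,0)$ in $\Omega\times[0,1]$. Any admissible $\nu$
concentrated on $U$ satisfies $\langle G_\rho,\nu\rangle<c$, as required. One such
$\nu$ is $\delta_{\theta_0}(d\theta)\,\phi(t)\,dt$, where $\phi$ is a smooth
probability density supported close to $0$.
\end{proof}

\begin{corollary}\label{cor:local}
Assume \textup{(C)}. A local minimizer of $E$ among admissible distributions, for
$W_2$ or for total variation, has zero loss and is therefore a global minimizer.
\end{corollary}

\begin{proof}
Suppose that $E(\rho)>0$, and take $\nu$ from Theorem~\ref{thm:descent}. By
Theorem~\ref{thm:grad}, the distributions $\rho+\lambda(\nu-\rho)$ have smaller
loss than $\rho$ for small $\lambda>0$. They converge to $\rho$ in both distances
as $\lambda\to0$.
\end{proof}

\begin{remark}
Since $\phi$ is smooth, $t\mapsto\nu_t$ is Lipschitz in total variation. The
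corollary therefore also holds within the class of distributions that are
Lipschitz in depth, which is the class used in \cite{lu}. If $\Omega=\R^n$, we may
take $\nu$ to be a smooth density with compact support in $U$, so the corollary
holds for the $L^2$ distance between densities as well. The bound on the slope by
a multiple of $E(\rho)$ obtained in \cite{lu} is included, because $M$ is
arbitrary.
\end{remark}

\begin{example}[A dense span does not give descent]\label{ex}
Let $d_1=d=1$, $w_1=w_2=1$, $\Omega=\R$, $Q_r=[-r,r]$ and
\[
f(z,\theta)=\sigma(\theta z),\qquad\sigma(s)=1-\cos(s-1).
\]
The span of the functions $\sigma(\theta z)$ contains the constants, since
$\sigma(0)\ne0$. Combining $\theta$ with $-\theta$ shows that it contains
$\cos\theta z$ and $\sin\theta z$. By uniqueness of Fourier transforms, it is
dense in $L^2$ of every probability measure on $\R$.

Take $\mu=\delta_1$, $y=0$ and $\rho=\delta_1(d\theta)\,dt$. All four items of
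\cite[Assumption~1]{lu} hold. Since $\sigma(1)=\sigma'(1)=0$, we have
$X_\rho(1,t)=p_\rho(1,t)=1$ for all $t$. Thus $E(\rho)=\frac12$, while
\[
G_\rho(\theta,t)=\sigma(\theta)\ge0=\langle G_\rho,\rho\rangle .
\]
So there is no descent direction. Restricting the weights to a compact interval
containing $1$ does not change this.
\end{example}

\subsection{Stationary Points of the Wasserstein Gradient Flow}

Let $\Omega=\R^n$. In \cite{lu}, training is modeled by the flow
\[
\partial_s\rho=\operatorname{div}_{(\theta,t)}\big(\rho\,\nabla_{(\theta,t)}G_\rho\big),
\]
where $s$ is the training time. As there, $\rho$ is \emph{stationary} if the
velocity $-\nabla_{(\theta,t)}G_\rho$ vanishes $\rho$-almost everywhere. (The weak
form of stationarity, $\int\nabla\psi^\top\nabla G_\rho\,d\rho=0$ for test
functions $\psi$, gives this condition on taking $\psi=G_\rho$.) Following
\cite{chizat}, a set \emph{separates} two other sets if it meets every continuous
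path from one to the other.

\begin{theorem}\label{thm:stationary}
Assume \textup{(S)}. Suppose that for some $k>0$ we have
$f(z,\alpha\theta)=\alpha^kf(z,\theta)$ for all $z$, $\theta$ and $\alpha>0$. Let
$\rho$ be an admissible stationary point whose support separates
$r_a\mathbb S^{n-1}\times[0,1]$ and $r_b\mathbb S^{n-1}\times[0,1]$, where
$0<r_a<r_b$. Then $E(\rho)=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:G}, the function $G_\rho$ is $k$-homogeneous in $\theta$. Euler's
identity gives $kG_\rho=\theta^\top\nabla_\theta G_\rho=0$ at $\rho$-almost every
point. By continuity, $G_\rho=0$ on $\supp\rho$. For each unit vector $\omega$,
the segment $\{(\alpha\omega,0):r_a\le\alpha\le r_b\}$ meets $\supp\rho$.
Homogeneity then gives $G_\rho(\theta,0)=0$ for all $\theta$. By
Lemma~\ref{lem:first}, $q$ is orthogonal to every $f_\theta$. So $q=0$ by (S), and
$E(\rho)=0$.
\end{proof}

The proof uses only the $\theta$-component of the velocity. It therefore applies
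also to flows that keep the depth of each block fixed, as in \cite{ding,barboni}.

\section{Nonsmooth Residual Blocks}\label{sec:relu}

ReLU blocks violate item 3 of Assumption~\ref{as}. For such blocks one can still
define $A$, $p_\rho$ and $G_\rho$ as backpropagation does, by replacing
$\nabla_zf$ with a Borel matrix function that is bounded on each $\R^d\times Q_r$.
The proofs of Theorems~\ref{thm:wp}, \ref{thm:descent} and~\ref{thm:stationary}
remain valid word for word. Corollary~\ref{cor:local} needs another argument,
since the gradient formula used item 3. We apply the half-space argument at the
last layer, where no adjoint is required.

\begin{theorem}\label{thm:relu}
Assume items 1 and 2 of Assumption~\ref{as}, and let $w_2$ be injective. Suppose
that the functions $w_1^\top f(\cdot,\theta)$ have dense convex hull in
$L^2(\hat\mu)$ for every compactly supported probability measure $\hat\mu$ on
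$\R^d$. Then every local minimizer of $E$ among admissible distributions, for
$W_2$ or for total variation, has zero loss.
\end{theorem}

By \cite{leshno}, the hypotheses on $f$ hold for the block $a\max(u^\top z+b,0)$.

\begin{proof}
Let $\rho$ be admissible and concentrated on $Q_r\times[0,1]$, with $E(\rho)>0$.
Let $B$ be a bound for $|f(X_\rho(x,t),\theta)|$ over all $x$, $t$ and
$\theta\in Q_r$. The map $Z=X_\rho(\cdot,1)$ is continuous on the closed input
ball, and injective by uniqueness for \eqref{eq:model}. It is thus a homeomorphism
onto its image. If $\hat\mu$ is the law of $Z$, then $h\mapsto h\circ Z$ is an
isometry of $L^2(\hat\mu)$ onto $L^2(\mu)$. The functions $w_1^\top f(Z,\theta)$
therefore lie in no closed half-space of $L^2(\mu)$. As $e_\rho\ne0$, there is
$\theta_0$ with
\[
\gamma:=\Ex\big[e_\rho\,w_1^\top f(Z,\theta_0)\big]+B\,\Ex|e_\rho|<0 .
\]

For $\lambda\in(0,1)$, choose $\tau$ with $\int_\tau^1m_\rho=\lambda$. Define an
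admissible $\rho^\lambda$ by keeping $\rho_t$ for $t\le\tau$ and replacing it with
$m_\rho(t)\delta_{\theta_0}$ for $t>\tau$. Its trajectory $Y$ agrees with $X_\rho$
up to depth $\tau$, so $|Y(x,\tau)-Z(x)|\le B\lambda$. By Theorem~\ref{thm:wp},
$|\dot Y|\le Cm_\rho(t)$ with $C$ independent of $x$ and $\lambda$. Hence
$Y=Z+O(\lambda)$ on $[\tau,1]$, and since $f(\cdot,\theta_0)$ is Lipschitz,
\[
Y(x,1)-Z(x)=\big(Y(x,\tau)-Z(x)\big)+\lambda f(Z(x),\theta_0)+O(\lambda^2).
\]
Expanding the square gives $E(\rho^\lambda)\le E(\rho)+\gamma\lambda+O(\lambda^2)$,
which is less than $E(\rho)$ for small $\lambda$. Only mass $\lambda$ has been
moved, so $\rho^\lambda\to\rho$ in total variation, and
$W_2(\rho^\lambda,\rho)^2\le\int_{\{t>\tau\}}|\theta-\theta_0|^2\,d\rho\to0$. Thus
$\rho$ is not a local minimizer.
\end{proof}

\section{Discussion and Conclusion}

\subsection{Conclusion}

The landscape theorems of \cite{lu} follow from the identity
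$G_\rho(\theta,0)=\langle q,f_\theta\rangle_\mu$. It separates the deep network,
which enters only through $q$, from the shallow model $f_\theta$. Positive loss
makes $q$ nonzero. A dense convex hull then makes $G_\rho(\cdot,0)$ unbounded
below, which gives a descent direction. A dense span prevents $G_\rho(\cdot,0)$
from vanishing identically, as it would at a stationary point with homogeneous
blocks and separating support.

\subsection{Discussion and Future Work}

Like the original theorems, these results describe minimizers and stationary
points. They do not show that the gradient flow converges, or that a limit has
separating support; see \cite{ding2,barboni} for results on the dynamics. The
weight $\theta_0$ may lie far from the support of $\rho$, so a steep slope in
Theorem~\ref{thm:descent} does not imply fast training. It would be interesting to
bound $|\theta_0|$ in terms of the data and the loss, and to analyze training
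schemes that insert such blocks near the first or the last layer.

\end{document}
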